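\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\Y}{\mathcal Y}
\newcommand{\OO}{\mathcal O}
\newcommand{\BB}{\mathcal B}
\newcommand{\JJ}{\mathcal J}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\smallskip\noindent\textit{Step #1: #2.}}

\title{Exact Order of Differentiability of the Value Function near the Origin for Optimal Stabilization of Heat Equations with Dissipative Polynomial Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

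\begin{document}
\maketitle

\begin{abstract}
\noindent The value function for the optimal stabilization of $y_t=\Delta y+f(y)+Bu$ on a bounded domain in $\R^d$ under a norm constraint on the control is studied. The linearization is assumed to be stabilizable, and $B$ to map into $L^\sigma$ with $\sigma\ge2$, $\sigma>d/2$. Let $f$ be a polynomial of odd degree $r\ge3$ with negative leading coefficient and $f(0)=0$, and let $1<q<q_c=d(r-1)/2$. For initial data that are small in $L^1$, the value function is shown to have H\"older order exactly $q(q_c-1)/(q_c-q)$ on $L^q$, the endpoint being attained. The same holds on $H^1$ if $d\ge3$ and $q=2d/(d-2)<q_c$. In every dimension and for every such $f$ the value function is $C^{1,1}$ on $L^2$, and it solves the Hamilton-Jacobi-Bellman equation classically at $H^1$ states with $f(y)\in L^1$. No smallness is needed if the uncontrolled equation is strictly contractive and the control weight is large.
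\end{abstract}

\section{Introduction.}

The smoothness of the value function $\V$ of a norm-constrained optimal stabilization problem for the equation $y_t=\Delta y+f(y)+Bu$ on $\Omega\subset\R^d$ is analyzed for nonlinearities of supercritical growth. The starting point is a theorem of Kunisch and Priyasad \cite{KP2}. It states that local value functions are $C^1$ near the origin of $H^1(\Omega)$, with gradients that are continuous into $H^1(\Omega)$, and it leads to classical solutions of the Hamilton-Jacobi-Bellman (HJB) equation. The same authors treated $L^2(\Omega)$ in \cite{KP1}. Both papers regard $f$ as a perturbation of the linear equation, which ties its growth to the dimension. The cubic Schl\"ogl model is covered for $d\le3$ on $H^1(\Omega)$ and for $d=1$ on $L^2(\Omega)$. For $d\ge3$, no polynomial of degree greater than $(d+2)/(d-2)$ satisfies the hypotheses of \cite{KP2}.

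We remove these restrictions for dissipative nonlinearities and determine how much smoothness remains. Let $f$ be a polynomial of odd degree $r\ge3$ with negative leading coefficient and $f(0)=0$. Assume that the linearization is stabilizable and that $B$ maps into $L^\sigma(\Omega)$ with $\sigma\ge2$, $\sigma>d/2$. On a ball of $L^1(\Omega)$ about the origin, the H\"older order of $\V$ with respect to the $L^q$ norm is then exactly
\[
\kappa=\frac{q(q_c-1)}{q_c-q},\qquad 1<q<q_c=\frac{d(r-1)}2 ,
\]
and $\V$ is $C^\infty$ if $q>1$ and $q\ge q_c$. For $d\ge3$ the order on $H^1(\Omega)$ is obtained by taking $q=2d/(d-2)$. For example, the value function of the three-dimensional Schl\"ogl model is $C^{3,1}$ on the part of this ball lying in $L^2(\Omega)$, and it has no fourth Fr\'echet derivative at any point of an open dense subset. The $C^{1,1}$ property on $L^2(\Omega)$ is proved for a larger class of $C^2$ nonlinearities, which contains $-\sinh$.

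The main tool is the estimate
\begin{equation}\label{key}
|D^n\V(y_0)[h_1,\dots,h_n]|\le C_n\,\|h_1\|_{L^1}\,|h_2|_Z\cdots|h_n|_Z ,
\end{equation}
where $|\cdot|_Z$ is a norm with the scaling of $L^{q_c}$. It is proved for bounded $y_0$, with constants that do not depend on the bound. This is possible because the potential $f'(y)$, which can be as singular as $1/t$, has a favorable sign and is kept in the linear operator. Interpolation in \eqref{key} gives the order $\kappa$. Optimality comes from concentrated perturbations, most of whose mass is absorbed by the nonlinearity.

The role of smallness also changes. A ball of $L^1(\Omega)$ contains data of arbitrarily large $H^1$ norm. Moreover, it is suggested in \cite{KP2} that structural assumptions might allow global or semi-global results, and we prove one of each. The order $\kappa$ holds on the whole space if the uncontrolled equation is strictly contractive and the control weight is large. For any weight, the local value function is $C^{1,1}$ on an $L^2$ neighborhood of any bounded datum at which first and second order conditions hold.

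Our hypotheses do not contain the abstract framework of \cite{KP2}. We use the maximum principle and an upper bound on $f'$, which excludes the quartic example of that paper. Some sign condition is unavoidable for $q<q_c$, since the state equation can otherwise be ill-posed \cite{Wei,BC}. Also, norm continuity of the gradient with values in $H^1(\Omega)$ is proved only under an additional condition, which the Schl\"ogl model satisfies. In general we obtain an $H^1$ bound.

Among related works, Breiten, Kunisch and Pfeiffer \cite{BKP1,BKP2} prove smoothness near the origin for bilinear and two-dimensional Navier-Stokes problems by applying the implicit function theorem to the optimality system; see \cite{Luk} for finite dimensions. We use their method for small bounded data. Optimality conditions for semilinear infinite horizon problems are derived in \cite{CK}, and local value functions of tracking problems under a second order condition are studied in \cite{CKT}. Differentiability on $L^2(\Omega)$ is obtained in \cite{DJV} for finite horizon problems without control cost, with $f'$ and $f''$ bounded. Three further ideas are borrowed. Ahmad Ali, Deckelnick and Hinze \cite{ADH} showed that a small adjoint state certifies global optimality when $f''$ is controlled by $f'$. The absorption of concentrated data goes back to Brezis and Friedman \cite{BF}. The dyadic decomposition in Section~\ref{ss:upper} is a standard device of real interpolation, used in a similar way in \cite{KT}.

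Section 2 formulates the problem and the theorems. Section 3 reduces the problem to one that is convex in the control, and Section 4 proves \eqref{key}. The theorems are proved in Section 5, and examples follow in Section 6.

\section{Smoothness of the value function for optimal stabilization}

\subsection{Problem formulation}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain of class $C^{1,1}$, and put $I=(0,\infty)$, $Q=\Omega\times I$ and $Y=L^2(\Omega)$. The Laplacian carries homogeneous Neumann or Dirichlet conditions, and accordingly $V=H^1(\Omega)$ or $V=H^1_0(\Omega)$. Given a Hilbert space $\U$ and $\alpha,\eta>0$, let $\PP$ be the projection onto the closed ball of radius $\eta$ in $\U$, and let
\[
U_{ad}=\{u\in L^2(I;\U):\ \|u(t)\|_\U\le\eta\ \text{a.e.}\}.
\]
We consider
\begin{equation}\tag{$P$}\label{P}
\V(y_0)=\inf_{u\in U_{ad}}J(y,u),\qquad J(y,u)=\frac12\int_0^\infty\|y\|_Y^2\,dt+\frac\alpha2\int_0^\infty\|u\|_\U^2\,dt ,
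\end{equation}
subject to
\begin{equation}\label{state}
y_t=\Delta y+f(y)+Bu,\qquad y(0)=y_0\in L^1(\Omega).
\end{equation}
A solution of \eqref{state} is a function $y\in C([0,\infty);L^1(\Omega))$ that is a bounded mild solution on every compact subinterval of $I$. The linearized and adjoint equations are
\begin{align}
z_t&=\Delta z+f'(y)z+Bv,\qquad z(0)=h,\label{lin}\\
-p_t&=\Delta p+f'(y)p-y.\label{adj}
\end{align}

\subsection{Further notation and properties of the heat semigroup}

We write $L^s=L^s(\Omega)$ with norm $|\cdot|_s$, and $(\cdot,\cdot)$ for the inner products of $Y$ and $\U$. For functions of time, $\|\cdot\|$ is the $L^2$ norm with values in $Y$ or $\U$. The symbol $\|\cdot\|_\infty$ denotes the supremum norm, taken over space and time for states. We use the Banach spaces
\[
W=L^2(I;V)\cap H^1(I;V'),\qquad \Y=C([0,\infty);Y)\cap L^2(Q)\cap L^\infty(Q),
\]
the latter with norm $\|\cdot\|+\|\cdot\|_\infty$. A function is of class $C^{k,\theta}$, $0<\theta\le1$, if its $k$-th Fr\'echet derivative exists and is uniformly $\theta$-H\"older continuous. The gradient $\V'$ is defined by $D\V(y_0)h=\int_\Omega\V'(y_0)h\,dx$.

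Let $\lambda_1\ge0$ be the first eigenvalue of $-\Delta$, and put $\hat t=\min\{t,1\}$. The semigroup $S(t)=e^{t\Delta}$ is positive, is contractive on every $L^s$, and satisfies (see \cite{Dav})
\begin{equation}\label{heat}
|S(t)h|_{s_2}\le Ce^{-\lambda_1t}\,\hat t^{\,-\frac d2(\frac1{s_1}-\frac1{s_2})}|h|_{s_1},\qquad 1\le s_1\le s_2\le\infty .
\end{equation}
Put $E(t)=e^{t\sup f'}S(t)$. If $z_t=\Delta z+cz+\phi$ with a bounded potential $c\le\sup f'$, the maximum principle gives the pointwise bound
\begin{equation}\label{dom}
|z(t)|\le E(t-t_0)|z(t_0)|+\int_{t_0}^tE(t-s)|\phi(s)|\,ds .
\end{equation}
The same holds for backward equations. No lower bound on $c$ enters \eqref{dom}.

\subsection{Assumptions for problem \eqref{P}}

\begin{assumption}\label{A1}
$B\in\mathcal L(\U,L^\sigma)$ for some $\sigma\in[2,\infty)$ with $\sigma>d/2$. With $A=\Delta+f'(0)$, the pair $(A,B)$ is exponentially stabilizable in $Y$.
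\end{assumption}

For $d\le3$ one may take $\sigma=2$, as in \cite{KP2}. We put $\nu=1-d/(2\sigma)>0$.

\begin{assumption}\label{A2}
$f\in C^2(\R)$, $f(0)=0$, and there are $\rho,K>0$ such that
\[
m:=\rho-f'\ge1\qquad\text{and}\qquad|f''|\le Km\quad\text{on }\R .
\]
\end{assumption}

These two assumptions are in force throughout. The next one is used only where stated.

\begin{assumption}\label{A3}
There are $r>2$ and $c_*,C_*>0$ with $sf(s)\le C_*-c_*|s|^{r+1}$ for all $s\in\R$.
\end{assumption}

A \emph{dissipative polynomial} is a polynomial of odd degree $r\ge3$ with negative leading coefficient and $f(0)=0$. It satisfies \eqref{A2} and \eqref{A3}. The set $\OO$ of initial data is specified in three cases.
\begin{itemize}
\item[(I)] $d\le3$, and $\OO=\{y_0\in Y:|y_0|_2<\delta\}$.
\item[(II)] \eqref{A3} holds, and $\OO=\{y_0\in L^1:|y_0|_1<\delta\}$.
\item[(III)] \eqref{A3} holds, $\sup f'<\lambda_1$, $\alpha\ge\alpha_0$, and $\OO=L^1$.
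\end{itemize}

\subsection{Main Theorems}

In the first three theorems $\delta>0$ is sufficiently small, respectively $\alpha_0$ is sufficiently large, depending on the remaining data of the problem. For a Banach space $X$, the set $\OO\cap X$ carries the norm of $X$.

\begin{thm}\label{T1}
Let \eqref{A1} and \eqref{A2} hold. In each of the cases {\rm(I)--(III)}, problem \eqref{P} has a unique solution for every $y_0\in\OO$. The function $\V$ is Lipschitz continuous on $\OO$ for the $L^1$ norm, it belongs to $C^{1,1}(\OO\cap Y)$, and
\begin{equation}\label{Vbound}
\|\V'(y_0)\|_V\le C(1+\|y_0\|_V)\qquad\text{for }y_0\in\OO\cap V .
\end{equation}
If in addition $|f''|^2\le Km$, then $\V'$ is continuous from $\OO\cap Y$ to $V$.
\end{thm}

The next theorem is the principal result.

\begin{thm}\label{T2}
Let \eqref{A1} hold, let $f$ be a dissipative polynomial of degree $r$, and consider case {\rm(II)} or {\rm(III)}. Put $q_c=d(r-1)/2$. Let either $X=L^q$ with $1<q<\infty$, or $X=V$ with $d\ge3$ and $q=2d/(d-2)$.
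\begin{itemize}
\item[(i)] If $q\ge q_c$, then $\V\in C^\infty(\OO\cap X)$. This is also true for $X=V$ and $d\le2$.
\item[(ii)] If $q<q_c$, then $\V\in C^{k,\theta}(\OO\cap X)$, where $k\in\mathbb N$ and $\theta\in(0,1]$ are given by
\[
k+\theta=\kappa:=\frac{q(q_c-1)}{q_c-q}.
\]
\item[(iii)] If $q<q_c$, $y_0\in\OO\cap X$ and $\V'(y_0)\ne0$, there is no polynomial $\mathcal P$ on $X$ such that
\begin{equation}\label{taylor}
\V(y_0+h)=\mathcal P(h)+o(\|h\|_X^\kappa)\qquad\text{as }h\to0 .
\end{equation}
The points with $\V'(y_0)\ne0$ form an open dense subset of $\OO\cap X$.
\end{itemize}
\end{thm}

Thus the order in (ii) cannot be increased on any nonempty open set. If $\kappa$ is an integer, the Fr\'echet derivative of order $\kappa$ exists at no point where $\V'\ne0$.

\begin{thm}\label{T3}
In the setting of Theorem~\ref{T1} put $\mathcal K(y)=\PP(-\alpha^{-1}B^*\V'(y))$. For all $y\in\OO\cap V$ with $f(y)\in L^1$,
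\begin{equation}\label{hjb}
\int_\Omega\big(\V'(y)f(y)-\nabla\V'(y)\cdot\nabla y\big)dx+\frac12|y|_2^2+\frac\alpha2\|\mathcal K(y)\|_\U^2+(B^*\V'(y),\mathcal K(y))=0 .
\end{equation}
Optimal pairs satisfy $u(t)=\mathcal K(y(t))$ for almost every $t$ with $y(t)\in\OO$.
\end{thm}

In cases (I)--(III) the optimal control turns out not to reach the constraint. The last theorem allows large data and an active constraint, for any $\alpha>0$.

\begin{thm}\label{T4}
Let \eqref{A1} and \eqref{A2} hold, and assume $d\le3$ or \eqref{A3}. Let $\bar y_0\in L^\infty$ and $\bar u\in U_{ad}$ have the state $\bar y\in\Y$. Let $\bar p\in\Y$ solve \eqref{adj} at $\bar y$, with $\bar u=\PP(\alpha^{-1}B^*\bar p)$. Suppose that for some $\gamma>0$
\begin{equation}\label{ssc}
\int_Q(1-\bar pf''(\bar y))z^2\,dx\,dt+\alpha\|v\|^2\ge\gamma\|v\|^2
\end{equation}
whenever $(z,v)\in W\times L^2(I;\U)$ solves \eqref{lin} at $\bar y$ with $h=0$. Then there are a neighborhood $\mathcal N$ of $\bar u$ in $U_{ad}$ and a ball of $Y$ about $\bar y_0$ such that, for $y_0$ in this ball, $J$ has a unique minimizer in $\mathcal N$. It is a local solution of \eqref{P}, and it equals $\bar u$ for $y_0=\bar y_0$. The minimal value is a $C^{1,1}$ function on the ball.
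\end{thm}

\section{Well-posedness of \eqref{P} and optimality conditions}

\subsection{The state equation}

\begin{lemma}\label{L:state}
For $y_0\in L^1$ and $\|u\|_\infty\le\eta$, equation \eqref{state} has a unique solution. It is bounded on bounded time intervals if $y_0\in L^\infty$. The difference of two solutions satisfies \eqref{dom} for $0\le t_0\le t$, with $\phi=B(\tilde u-u)$. Moreover
\begin{equation}\label{smooth}
|y(t)|_\infty\le C\big(t^{-d/(2s)}|y_0|_s+t^\nu\big),\qquad 0<t\le1,\quad s\in\{1,2\}.
\end{equation}
Under \eqref{A3} we also have $|y(t)|_\infty\le C\hat t^{\,-1/(r-1)}$ for all $t>0$. The constants are independent of $y_0$ and $u$.
\end{lemma}

\begin{proof}
By \eqref{heat}, the function $\int_0^tS(t-s)|Bu(s)|\,ds$ is bounded by $Ct^\nu$ for $t\le1$. Hence bounded data have bounded local solutions. The difference of two of them solves a linear equation with potential at most $\sup f'$, so \eqref{dom} applies. Comparison with the zero solution gives global existence and \eqref{smooth}. For $y_0\in L^1$, the solutions starting from the truncations of $y_0$ converge by \eqref{dom}, locally uniformly in $L^1$ for $t\ge0$ and in $L^\infty$ for $t>0$. Letting $t_0\to0$ in \eqref{dom} gives uniqueness.

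Assume \eqref{A3}, put $a=1/(r-1)$, and let $y_0$ be bounded. With $\omega(t)=\int_0^tS(t-s)Bu(s)\,ds$, the function $w=y-\omega$ solves $w_t=\Delta w+f(w+\omega)$. Since $\omega$ is bounded on $(0,1]$ and $ar=a+1$, there is $L$ independent of $y_0$ and $u$ such that
\[
\pm f(\pm Lt^{-a}+\omega)\le-aLt^{-a-1},\qquad0<t\le1 .
\]
So $\pm Lt^{-a}$ are a supersolution and a subsolution, and $|w|\le Lt^{-a}$. Approximation and translation in time complete the proof.
\end{proof}

We record an energy estimate for bounded data. Solutions of \eqref{lin} and differences $z=\tilde y-y$ of states both satisfy
\[
z_t=\Delta z+(\rho-\tilde m)z+Bv,\qquad z(0)=h .
\]
In the first case $\tilde m=m(y)$. In the second, $\tilde m=\int_0^1m(y+sz)\,ds$ and $v=\tilde u-u$. Testing with $z$ gives
\begin{equation}\label{energy0}
\frac12\frac d{dt}|z|_2^2+|\nabla z|_2^2+\int_\Omega\tilde mz^2\,dx=\rho|z|_2^2+(Bv,z).
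\end{equation}
Together with \eqref{dom} this yields, for $t$ in any fixed bounded interval,
\begin{equation}\label{energy}
\sup_{s\le t}|z(s)|_2^2+\int_0^t\!\!\int_\Omega\tilde mz^2\,dx\,ds\le C\big(|h|_2^2+\hat t\,\|v\|_{L^2(0,t;\U)}^2\big),
\end{equation}
with $C$ independent of the states. If $\sup f'<\lambda_1$, then $E$ decays exponentially. In that case $\|z\|\le C(|h|_2+\|v\|)$, and \eqref{energy} holds for $t=\infty$ as well.

\subsection{Small bounded initial data}

\begin{prop}\label{P:small}
There is an open ball $\BB\subset L^\infty$ about $0$ and a $C^1$ map $\BB\ni\xi\mapsto(y,p)\in\Y^2$ with the following properties.
\begin{itemize}
\item[(i)] With $u=\alpha^{-1}B^*p$, the pair $(y,p)$ solves \eqref{state} and \eqref{adj} for $y_0=\xi$, and it is the only such pair in a fixed ball of $\Y^2$ about $0$. The pair $(y,u)$ is the unique solution of \eqref{P}.
\item[(ii)] The map $\Pi:\BB\to L^\infty$, $\Pi(\xi)=p(0)$, vanishes at $0$ and has bounded derivative, and $D\V(\xi)h=-(\Pi(\xi),h)$. Moreover $D\Pi$ extends to a bounded continuous map $\BB\to\mathcal L(Y)$.
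\item[(iii)] If $f$ is a polynomial, then $\Pi$ is $C^\infty$ and each of its derivatives is bounded on $\BB$.
\end{itemize}
\end{prop}

\begin{proof}
\step{1}{The linear system}
Consider
\[
z_t=Az+\alpha^{-1}BB^*w+\phi_1,\quad z(0)=h,\qquad -w_t=Aw-z+\phi_2 .
\]
This is the Lagrange system for minimizing $J(z,v)-\int_Q\phi_2z$ subject to $z_t=Az+Bv+\phi_1$, $z(0)=h$. The constraint operator maps $W\times L^2(I;\U)$ onto $L^2(I;V')\times Y$ by stabilizability, and $J$ is coercive on its kernel by the linear energy estimate. Hence the system has a unique solution $(z,w)=\mathcal T(h,\phi_1,\phi_2)$, and $\mathcal T:Y\times L^2(Q)^2\to W^2$ is bounded. In particular $z,w\in L^\infty(I;Y)$.

Apply the variation of constants formula to $z$ on $(\max\{t-1,0\},t)$, and then to $w$ on $(t,t+1)$. By \eqref{heat} and $\sigma>d/2$, the operator $\mathcal T:L^\infty\times\Y^2\to\Y^2$ is bounded too.

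\step{2}{The nonlinear system}
With $F(s)=f(s)-f'(0)s$, the system in (i) reads
\[
(y,p)=\mathcal T(\xi,F(y),F'(y)p).
\]
The nonlinear terms are $C^1$ on $\Y^2$ and vanish at $0$ together with their derivatives. The implicit function theorem gives the solution map and its local uniqueness. We shrink $\BB$ so that $\|u\|_\infty\le\eta/2$. The derivative in direction $h$ solves
\[
(z,w)=\mathcal T\big(h,\,F'(y)z,\,F'(y)w+F''(y)pz\big).
\]
The coefficients are small in $L^\infty(Q)$ and depend continuously on $\xi$. A Neumann series, both in $\Y^2$ and in $W^2$, proves the claims on $D\Pi$. Repeated differentiation gives (iii).

\step{3}{Global optimality}
Let $(\tilde y,\tilde u)$ be admissible with finite cost and $\tilde y(0)=\xi+h\in L^\infty$. Put $z=\tilde y-y$, $v=\tilde u-u$ and $R=f(\tilde y)-f(y)-f'(y)z$. By \eqref{A2} we have $|R|\le K\tilde mz^2$, so \eqref{energy0} gives
\[
\|R\|_{L^1(Q)}\le C\big(|h|_2^2+\|z\|^2+\|v\|^2\big).
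\]
Integrate $\frac d{dt}(p,z)=(y,z)+\alpha(u,v)+(p,R)$ up to times $t_n\to\infty$ at which $(p,z)\to0$. If $\BB$, and hence $\|p\|_\infty$, is small enough, we obtain
\[
J(\tilde y,\tilde u)-J(y,u)+(\Pi(\xi),h)=J(z,v)-\int_QpR\ \ge\ \tfrac12J(z,v)-|h|_2^2 .
\]
The case $h=0$ proves optimality and uniqueness. If $\xi+h\in\BB$, we may exchange the two pairs, and so
\[
-(\Pi(\xi),h)-|h|_2^2\le\V(\xi+h)-\V(\xi)\le-(\Pi(\xi+h),h)+|h|_2^2 .
\]
This identifies $D\V$.
\end{proof}

\subsection{A reduced problem and its first order condition}

In cases (I) and (II) we choose $T\in(0,1]$ small and then $\delta\le1$ small. By \eqref{smooth}, $y(T)\in\BB$ for all $y_0\in\OO$ and all $\|u\|_\infty\le\eta$. In case (III) we put $T=\infty$, and all terminal terms below are omitted. Let $\tau=\min\{T,1\}$, and let $U_{ad}^T$ consist of the restrictions of admissible controls to $(0,T)$. By dynamic programming,
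\begin{equation}\label{red}
\begin{gathered}
\V(y_0)=\inf_{u\in U^T_{ad}}\JJ(y_0,u),\qquad \JJ(y_0,u)=G(y_0,u)+\frac\alpha2\|u\|^2,\\
G(y_0,u)=\frac12\int_0^T|y|_2^2\,dt+\V(y(T)).
\end{gathered}
\end{equation}
Put $a=d/4$ in case (I) and $a=1/(r-1)$ otherwise. Then $a<1$, and Lemma~\ref{L:state} gives
\begin{equation}\label{univ}
|y(t)|_\infty\le C\hat t^{\,-a},\qquad0<t<T .
\end{equation}
Since $|y|_2^2\le|y|_\infty|y|_1$, and since $E$ decays in case (III), $G$ is finite. In the rest of this section, constants do not depend on $y_0\in\OO$ or $u$. They are also independent of $T$ and $\delta$ in cases (I) and (II), and of $\alpha$ in case (III).

\begin{lemma}\label{L:lip}
Let $y,\tilde y$ be the states for $y_0,\tilde y_0\in\OO$ and the same control $u\in U^T_{ad}$. For $0\le t_0\le\tau$,
\begin{equation}\label{lip}
|G(\tilde y_0,u)-G(y_0,u)|\le C\big(t_0^{1-a}|\tilde y_0-y_0|_1+|\tilde y(t_0)-y(t_0)|_1\big).
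\end{equation}
\end{lemma}

\begin{proof}
Put $z=\tilde y-y$. By \eqref{univ} the integrands differ by at most $C\hat t^{\,-a}|z(t)|_1$. By Proposition~\ref{P:small}(ii) the terminal terms differ by at most $C|z(T)|_1$. Use \eqref{dom} from time $0$ on $(0,t_0)$, and from time $t_0$ afterwards.
\end{proof}

Now let $y_0\in\OO\cap L^\infty$. Let $p=p(y_0,u)$ solve \eqref{adj} on $(0,T)$ with $p(T)=\Pi(y(T))$. If $T=\infty$, let $p$ be the unique bounded solution. By \eqref{dom}, \eqref{smooth} and \eqref{univ},
\[
\|p\|_\infty\le C\big(T^{-d/2}\delta+T^\nu+T^{1-a}\big)\ \text{ in cases (I), (II)},\qquad\|p\|_\infty\le C\ \text{ in all cases}.
\]
We choose $T$ and then $\delta$, respectively $\alpha_0$, so that
\begin{equation}\label{inactive}
\|B^*p\|_\infty\le\alpha\eta/2 .
\end{equation}

By the implicit function theorem the state is a $C^2$ function of $(y_0,u)$ in the supremum norms, the linearization being invertible by \eqref{dom}. If $T=\infty$, the same holds with values in $\Y$ for controls in $L^2\cap L^\infty$. Let $(h,v)$ be bounded with $v\in L^2(0,T;\U)$, and let $z$ solve \eqref{lin}. Integration by parts gives
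\begin{align}
DG[h,v]&=-(p(0),h)-\int_0^T(B^*p,v)\,dt,\label{DG}\\
D^2G[(h,v)^2]&=\int_0^T\!\!\int_\Omega(1-pf''(y))z^2\,dx\,dt-\big(D\Pi(y(T))z(T),z(T)\big).\label{D2G}
\end{align}
By \eqref{DG} and \eqref{inactive}, every minimizer in \eqref{red} for bounded $y_0$ satisfies
\begin{equation}\label{foc}
u=\PP(\alpha^{-1}B^*p)=\alpha^{-1}B^*p(y_0,u).
\end{equation}

\subsection{Second order estimate}

The bound $|f''|\le Km$ lets the dissipation in \eqref{energy} control the singular term of \eqref{D2G}. With Proposition~\ref{P:small}(ii) we get
\begin{equation}\label{hess}
|D^2G[(h,v)^2]|\le C_1\big(|h|_2^2+\tau\|v\|^2\big).
\end{equation}
We decrease $T$ and then $\delta$, respectively increase $\alpha_0$, so that $C_1\tau\le\alpha/2$.

\begin{prop}\label{P:convex}
Problem \eqref{P} has a unique solution for every $y_0\in\OO$. The function $\V$ is $L^1$-Lipschitz on $\OO$ and belongs to $C^{1,1}(\OO\cap Y)$. For bounded $y_0$ we have $\V'(y_0)=-p(0)$, where $p$ belongs to the optimal control.
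\end{prop}

\begin{proof}
Lipschitz continuity follows from \eqref{lip} with $t_0=0$. For bounded $y_0$, the function $\JJ(y_0,\cdot)-\frac\alpha4\|\cdot\|^2$ is continuous and convex on $U_{ad}^T$, by \eqref{DG} and \eqref{hess}. Truncation preserves $\OO$, so \eqref{lip} extends both properties to all $y_0\in\OO$. Hence \eqref{red} has a unique minimizer. Its optimal continuation beyond $T$ is unique by Proposition~\ref{P:small}.

In the same way, $\JJ+\frac{C_1}2|y_0|_2^2$ is jointly convex on $(\OO\cap Y)\times U^T_{ad}$, and $\JJ-\frac{C_1}2|y_0|_2^2$ is concave in $y_0$. Taking the infimum in $u$ shows that $\V+\frac{C_1}2|\cdot|_2^2$ is convex and $\V-\frac{C_1}2|\cdot|_2^2$ is concave. This implies $C^{1,1}$ regularity, as in \cite{LL}. Indeed, subgradients and supergradients exist and must agree, so that
\[
|\V(y_0+h)-\V(y_0)-(\V'(y_0),h)|\le\tfrac{C_1}2|h|_2^2 .
\]
Apply this to the three points $y_0$, $y_0+h$, $y_0+h+h'$ with $|h'|_2=|h|_2$ small. It gives $|\V'(y_0+h)-\V'(y_0)|_2\le3C_1|h|_2$ locally, and hence on the convex set $\OO\cap Y$.

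Finally, if $u$ is optimal for a bounded $y_0$, then $\V\le\JJ(\cdot,u)$ with equality at $y_0$. So $\V'(y_0)=-p(0)$ by \eqref{DG}.
\end{proof}

\section{Higher order stability of optimal controls}

In this section $f$ is a dissipative polynomial and case (II) or (III) holds, so that $a=1/(r-1)$. For $h\in L^\infty$ define
\[
|h|_Z=\int_0^1t^{a-1}\big|S(t)|h|\big|_\infty\,dt .
\]
Since $t\mapsto|S(t)|h||_\infty$ is nonincreasing, we have $|S(t)|h||_\infty\le a\,t^{-a}|h|_Z$ for $t\le1$.

\subsection{Derivatives of the state and the adjoint state}

By the implicit function theorem and Proposition~\ref{P:small}(iii), the map $(y_0,u)\mapsto(y,p)$ is $C^\infty$ in the supremum norms on the set where $y_0\in\OO\cap L^\infty$ and $\|u\|_\infty<\eta$. The next lemma bounds its derivatives independently of $|y_0|_\infty$.

\begin{lemma}\label{L:der}
For each $n\ge1$ there is $C_n$, independent of $(y_0,u)$, such that
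\begin{equation}\label{Dnp}
\big\|D^np[(h_1,v_1),\dots,(h_n,v_n)]\big\|_\infty\le C_n\prod_{i=1}^n\big(|h_i|_Z+\|v_i\|_\infty\big).
\end{equation}
Moreover $\|D_up\,v\|_\infty\le C\tau^\nu\|v\|_\infty$, where $C$ is independent of $T,\delta$ in case {\rm(II)} and of $\alpha$ in case {\rm(III)}.
\end{lemma}

\begin{proof}
\step{1}{A majorant}
We may assume $|h_i|_Z+\|v_i\|_\infty\le1$. For $0<t\le1$ put
\[
\zeta(t)=1+\sum_{i=1}^nS(t)|h_i|,\qquad b(t)=t^{a-1}|\zeta(t)|_\infty .
\]
Then
\begin{equation}\label{maj}
S(t-s)\zeta(s)\le\zeta(t),\qquad|\zeta(t)|_\infty\le Ct^{-a},\qquad\int_0^1b\,dt\le C .
\end{equation}
Note that $a(r-2)=1-a$. For $2\le j\le r$ and $t\le\tau$, estimate \eqref{univ} therefore gives
\begin{equation}\label{pot}
|f^{(j)}(y(t))|\,\zeta(t)^{j-1}\le Ct^{-a(r-j)}\,t^{-a(j-2)}\,|\zeta(t)|_\infty=Cb(t).
\end{equation}
For $j>r$ the left side vanishes.

\step{2}{The state}
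For a nonempty set $P\subset\{1,\dots,n\}$, let $z_P$ be the derivative of $y$ in the directions indexed by $P$. We claim that
\begin{equation}\label{zP}
|z_P(t)|\le C\zeta(t)\quad\text{a.e. in }\Omega,\qquad0<t\le\tau .
\end{equation}
If $P$ has one element, $z_P$ solves \eqref{lin} and the claim follows from \eqref{dom}. Otherwise $z_P(0)=0$ and
\[
(\partial_t-\Delta-f'(y))z_P=\sum f^{(j)}(y)\,z_{P_1}\cdots z_{P_j},
\]
where the sum runs over the partitions of $P$ into $j\ge2$ blocks. By induction and \eqref{pot}, the right side is bounded pointwise by $Cb(t)\zeta(t)$. So \eqref{dom} and \eqref{maj} give
\[
|z_P(t)|\le C\int_0^tb(s)\,S(t-s)\zeta(s)\,ds\le C\zeta(t).
\]
In case (III), $y$ is uniformly bounded for $t\ge1$ and $E$ decays exponentially. The same induction, started at time $1$, then gives $|z_P(t)|_\infty\le C$ for $t\ge1$.

\step{3}{The adjoint state}
Let $w_P$ be the corresponding derivative of $p$, with $w_\emptyset=p$. For $P\ne\emptyset$,
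\[
(-\partial_t-\Delta-f'(y))w_P=-z_P+\sum f^{(j+1)}(y)\,z_{P_1}\cdots z_{P_j}\,w_{P_0}.
\]
Here $P_0$ runs over the proper subsets of $P$, and $\{P_1,\dots,P_j\}$ over the partitions of $P\setminus P_0$. Assume inductively that all these $w_{P_0}$ are uniformly bounded. By \eqref{pot} and \eqref{zP}, the right side is bounded by $Cb(t)$ on $(0,\tau)$. In case (III) it is bounded by $C$ for $t\ge1$. In case (II) the terminal value $w_P(T)$ is a sum of terms $D^j\Pi(y(T))[z_{P_1}(T),\dots,z_{P_j}(T)]$, which are bounded by Proposition~\ref{P:small}(iii) and \eqref{zP}. Now \eqref{dom} gives $\|w_P\|_\infty\le C$, which is \eqref{Dnp}.

For the last assertion take $n=1$ and $h=0$. Then $\|z\|_\infty\le C\tau^\nu\|v\|_\infty$. The source $(pf''(y)-1)z$ is bounded by $C\hat t^{\,a-1}\|z\|_\infty$, and the terminal value by $C\|z\|_\infty$. These constants have the stated independence, and \eqref{dom} applies once more.
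\end{proof}

\subsection{Derivatives of the optimal control and the value function}

We make a final choice of $T$ and then $\delta$, respectively of $\alpha_0$, such that $\|B^*D_up\,v\|_\infty\le\frac\alpha2\|v\|_\infty$.

\begin{prop}\label{P:key}
$\V$ is $C^\infty$ on $\OO\cap L^\infty$. Estimate \eqref{key} holds for all $n\ge1$ and $h_i\in L^\infty$, with $C_n$ independent of $y_0\in\OO\cap L^\infty$.
\end{prop}

\begin{proof}
The map $u\mapsto\alpha^{-1}B^*p(y_0,u)$ has Lipschitz constant $1/2$ on $\{\|u\|_\infty<\eta\}$. By \eqref{inactive} and \eqref{foc}, the optimal control $u(y_0)$ is its unique fixed point there. The implicit function theorem shows that $y_0\mapsto u(y_0)$ is $C^\infty$ in the supremum norms.

Differentiate \eqref{foc} $n$ times. Then $(\alpha-B^*D_up)D^nu[h_1,\dots,h_n]$ is a sum of terms $B^*D^jp[\,\cdots]$ whose arguments consist of the $h_i$ and of derivatives of $u$ of order less than $n$. The inverse of $\alpha-B^*D_up$ has norm at most $2/\alpha$. By \eqref{Dnp} and induction,
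\[
\|D^nu[h_1,\dots,h_n]\|_\infty\le C_n\prod_{i=1}^n|h_i|_Z .
\]
By the chain rule and \eqref{Dnp}, the same bound holds in $L^\infty$ for the derivatives of $\V'(y_0)=-p(y_0,u(y_0))(0)$. Pairing the derivative of order $n-1$ with $h_1$ gives \eqref{key}.
\end{proof}

\section{Differentiability of the value function and HJB equation}

\subsection{Proofs of Theorems \ref{T1} and \ref{T3}}

\begin{proof}[Proof of Theorem~\ref{T1}]
After Proposition~\ref{P:convex}, only the assertions involving $V$ remain.

\step{1}{The bound \eqref{Vbound}}
By truncation and weak lower semicontinuity we may assume that $y_0\in\OO\cap V$ is bounded. Then the optimal $y$ and $p$ are strong solutions on $(0,\tau/2)$. Testing \eqref{state} with $-\Delta y$ gives
\[
\frac12\frac d{dt}|\nabla y|_2^2+\int_\Omega m(y)|\nabla y|^2dx\le\rho|\nabla y|_2^2+\frac14|Bu|_2^2 .
\]
Hence $\int_0^{\tau/2}\int_\Omega m(y)|\nabla y|^2\le C(1+\|y_0\|_V^2)$. Next test \eqref{adj} with $-\Delta p$, and use
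\[
|f''(y)\,p\,\nabla y\cdot\nabla p|\le m(y)|\nabla p|^2+\tfrac14K^2\|p\|_\infty^2\,m(y)|\nabla y|^2 .
\]
The result is
\[
-\frac12\frac d{dt}|\nabla p|_2^2\le\rho|\nabla p|_2^2+C\int_\Omega m(y)|\nabla y|^2dx+\frac14|y|_2^2 .
\]
Since $p$ and $y$ are uniformly bounded on $[\tau/2,\tau]$, parabolic smoothing gives $\|p(\tau/2)\|_V\le C$. Gronwall's lemma now proves \eqref{Vbound}.

\step{2}{Continuity into $V$}
Assume $|f''|^2\le Km$. Let bounded data $\xi_n\in\OO$ converge in $Y$ to $y_0\in\OO$, and let $y_n,p_n$ be the optimal states and adjoint states. Jensen's inequality gives $|f'(y_n)-f'(y_l)|^2\le K\tilde m\,(y_n-y_l)^2$. With $Q_\eps=\Omega\times(0,\eps)$, estimate \eqref{energy} implies
\[
\|f'(y_n)-f'(y_l)\|_{L^2(Q_\eps)}\le C(|\xi_n-\xi_l|_2+\eps).
\]
Each $y_l$ is bounded, so $\sup_n\|f'(y_n)\|_{L^2(Q_\eps)}\to0$ as $\eps\to0$. Now write
\[
p_n(0)=S(\eps)p_n(\eps)+\int_0^\eps S(t)\big(f'(y_n)p_n-y_n\big)\,dt .
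\]
The first term ranges in a compact subset of $V$. By maximal regularity, the second tends to $0$ in $V$ as $\eps\to0$, uniformly in $n$. Thus $\{p_n(0)\}$ is relatively compact in $V$, and $\V'(\xi_n)\to\V'(y_0)$ in $V$. A diagonal argument extends this to sequences of unbounded data.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
If $t>0$ and $y(t)\in\OO$, the tail of an optimal pair is optimal for the bounded datum $y(t)$. By \eqref{foc} and Proposition~\ref{P:convex}, $u(t)=\mathcal K(y(t))$ whenever $t$ is also a Lebesgue point of $u$.

Denote the left side of \eqref{hjb} by $H(y)$. If $y_n\to y$ in $\OO\cap V$ and $f(y_n)\to f(y)$ in $L^1$, then $H(y_n)\to H(y)$. Indeed, $\V'(y_n)$ converges in $Y$, is bounded in $V$ by \eqref{Vbound}, and is bounded in $L^\infty$ because $\V$ is $L^1$-Lipschitz.

Let $y_0\in\OO\cap V$ be bounded. On $[0,1]$ the optimal state is bounded and lies in $H^1(0,1;Y)\cap C([0,1];V)$. Differentiating
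\[
\V(y(t))=\V(y_0)-\frac12\int_0^t\big(|y|_2^2+\alpha\|u\|_\U^2\big)\,ds
\]
shows that $H(y(t))=0$ for almost all small $t$. Hence $H(y_0)=0$.

For general $y_0$, the truncations $\xi_n$ converge in $V$. Since $s\mapsto\rho s-f(s)$ is increasing and vanishes at $0$, we have $|f(\xi_n)|\le|f(y_0)|+2\rho|y_0|$. So $f(\xi_n)\to f(y_0)$ in $L^1$, and $H(y_0)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}(i) and (ii)}\label{ss:upper}

By the Sobolev embedding it suffices to treat $X=L^q$. Note that $q_c=d/(2a)$. Assume first that $1<q<q_c$, and put $\beta=1/q-1/q_c>0$. Then
\[
\beta(\kappa-1)=1-1/q,\qquad\kappa\ge q .
\]
In Steps 1--3 all functions are bounded.

\step{1}{Dyadic decomposition}
If $h$ vanishes outside a set of measure $\omega$, then \eqref{heat} and $a<d/2$ give
\begin{equation}\label{atom}
|h|_Z\le C|h|_\infty\int_0^\infty t^{a-1}\min\{1,\omega t^{-d/2}\}\,dt\le C|h|_\infty\,\omega^{1/q_c}.
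\end{equation}
Let $h^*(\omega)=\inf\{s\ge0:|\{|h|>s\}|\le\omega\}$ be the decreasing rearrangement of $h$. For $j\ge0$ put
\[
\omega_j=2^{-j}|\Omega|,\qquad h^j=h\,\mathbf 1_{\{h^*(\omega_j)<|h|\le h^*(\omega_{j+1})\}},\qquad c_j=\omega_j^{1/q}h^*(\omega_{j+1}).
\]
Then $h=\sum_jh^j$, and $h^j$ vanishes outside a set of measure $\omega_j$. Since $\omega_j=4(\omega_{j+1}-\omega_{j+2})$, we have $\sum_jc_j^q\le4|h|_q^q$. Put
\[
h^{\le j}=\sum_{l\le j}h^l,\qquad\tilde c_j(h)=\sum_{l\le j}2^{-(j-l)\beta}c_l .
\]
By \eqref{atom} and Young's convolution inequality,
\begin{equation}\label{pieces}
|h^j|_1\le C2^{-j\beta(\kappa-1)}\tilde c_j(h),\qquad|h^{\le j}|_Z\le C2^{j\beta}\tilde c_j(h),\qquad\|\tilde c(h)\|_{\ell^q}\le C|h|_q .
\end{equation}
Also $h^{\le j}\to h$ in $L^1$ and, by \eqref{atom}, for $|\cdot|_Z$.

\step{2}{Derivatives of order $n\le\kappa$}
For $n\ge1$ put
\[
\Lambda_j(y_0)=D^n\V(y_0)[h_1^{\le j},\dots,h_n^{\le j}],\qquad\Lambda_{-1}=0 .
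\]
The difference $\Lambda_j-\Lambda_{j-1}$ is a sum of $n$ terms. In each of them one argument is $h_i^j$ and the others are $h_l^{\le j}$ or $h_l^{\le j-1}$. By symmetry we may measure $h_i^j$ in $L^1$ in \eqref{key}. With \eqref{pieces} this gives
\begin{equation}\label{level}
|\Lambda_j-\Lambda_{j-1}|\le C2^{j\beta(n-\kappa)}\prod_{i=1}^n\tilde c_j(h_i).
\end{equation}
If $n<\kappa$, we sum a geometric series. If $n=\kappa$, we use H\"older's inequality and $\ell^q\subset\ell^n$. In both cases
\begin{equation}\label{Lq}
|D^n\V(y_0)[h_1,\dots,h_n]|\le C\prod_{i=1}^n|h_i|_q,\qquad1\le n\le\kappa .
\end{equation}

\step{3}{H\"older continuity}
Let $y_0,y_0+e\in\OO$ and $|h_i|_q\le1$. We claim that
\begin{equation}\label{holder}
\big|\big(D^k\V(y_0+e)-D^k\V(y_0)\big)[h_1,\dots,h_k]\big|\le C|e|_q^\theta .
\end{equation}
This follows from \eqref{Lq} if $\theta=1$ or $|e|_q>1$. Otherwise, for $e\neq0$, choose $N\ge0$ with $2^{-(N+1)\beta}<|e|_q\le2^{-N\beta}$. By \eqref{level} with $n=k$, replacing every $h_i$ by $h_i^{\le N}$ changes the left side of \eqref{holder} by at most $C2^{-N\beta\theta}$. The remaining expression is
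\[
\int_0^1D^{k+1}\V(y_0+se)[e,h_1^{\le N},\dots,h_k^{\le N}]\,ds .
\]
Split the first argument into $e^{\le N}$ and $e-e^{\le N}$. Summing \eqref{level} with $n=k+1$ over $j\le N$ bounds the first contribution by $C|e|_q2^{N\beta(1-\theta)}$. By \eqref{key} and \eqref{pieces}, the second is at most
\[
C|e-e^{\le N}|_1\,2^{N\beta k}\le C|e|_q\,2^{-N\beta(\kappa-1)}2^{N\beta k}=C|e|_q\,2^{N\beta(1-\theta)} .
\]
All three bounds are at most $C|e|_q^\theta$, which proves \eqref{holder}.

\step{4}{Unbounded data}
The set $\OO\cap L^\infty$ is convex and dense in $\OO\cap L^q$. By \eqref{Lq} and \eqref{holder}, the maps $D^n\V$, $0\le n\le k$, extend to uniformly continuous maps from $\OO\cap L^q$ to the bounded $n$-linear forms on $L^q$. For $n=0$ the extension is $\V$, since $\V$ is continuous in $L^1$. Estimate \eqref{holder} passes to the limit, and so do the inequalities
\[
\|D^n\V(y_0+e)-D^n\V(y_0)-D^{n+1}\V(y_0)e\|\le C|e|_q^{1+\theta},\qquad n<k,\quad|e|_q\le1 ,
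\]
in the norm of $n$-linear forms. This proves (ii).

If $q>q_c$, then $|h|_Z\le C|h|_q$ by \eqref{heat}. So \eqref{Lq} holds for all $n$, and Step 4 gives $\V\in C^\infty$. If $q=q_c>1$, apply (ii) with exponents increasing to $q_c$, for which $\kappa\to\infty$. This proves (i).\qed

\subsection{Proof of Theorem \ref{T2}(iii)}

By \eqref{hjb}, $\V'(y_0)\ne0$ for every nonzero bounded $y_0\in\OO\cap V$. So the open set $\{\V'\ne0\}$ is dense in $\OO\cap X$. Fix any $y_0$ in this set, and let $x_0\in\Omega$ be a Lebesgue point of $\V'(y_0)$ with value $\pi_0\ne0$.

\step{1}{A scaling limit}
Take a smooth $\varphi\ge0$ with compact support in the unit ball and integral $1$. Put
\[
h_\eps(x)=\eps^{-2a}\varphi\big((x-x_0)/\eps\big),\qquad\mu_\eps=|h_\eps|_1=\eps^{d-2a}\to0 .
\]
By \eqref{atom}, $|h_\eps|_Z\le C$. For both choices of $X$ we have $\|h_\eps\|_X\le C\eps^{d/q-2a}$, and therefore
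\begin{equation}\label{scale}
\|h_\eps\|_X^\kappa\le C\mu_\eps .
\end{equation}
The functions
\[
\psi_\eps(M)=\frac{\V(y_0+Mh_\eps)-\V(y_0)}{\mu_\eps}
\]
are uniformly Lipschitz on intervals that exhaust $\R$. Along a subsequence they converge locally uniformly to a function $\psi$. Estimate \eqref{key} with $n=2$, applied to truncations of $y_0$, gives in the limit
\[
|\psi_\eps(M)-M\psi_\eps'(0)|\le CM^2 .
\]
Since $\psi_\eps'(0)\to\pi_0$, we obtain $\psi'(0)=\pi_0\ne0$.

\step{2}{The limit is sublinear}
Fix $M>0$ and $L\ge2$, and let $\eps$ be so small that $B(x_0,L\eps)\subset\Omega$. Choose $\chi\in C_c^\infty(B(x_0,L\eps))$ with $0\le\chi\le1$, $\chi=1$ on $B(x_0,\eps)$ and $|\Delta\chi|\le C(L\eps)^{-2}$. Testing the heat equation with $\chi$ gives
\[
\int_\Omega\chi\,S(\eps^2)h_\eps\,dx\ge(1-CL^{-2})\mu_\eps .
\]
The total mass of $S(\eps^2)h_\eps$ is at most $\mu_\eps$. Its mass outside $B(x_0,L\eps)$ is therefore at most $CL^{-2}\mu_\eps$.

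Let $z$ be the difference of the states starting from $y_0+Mh_\eps$ and $y_0$ with the same admissible control. By \eqref{univ} and \eqref{dom},
\[
|z(\eps^2)|\le C\min\{\eps^{-2a},\,MS(\eps^2)h_\eps\}.
\]
Use the first bound inside the ball and the second outside. This gives $|z(\eps^2)|_1\le C(L^d+ML^{-2})\mu_\eps$, uniformly in the control. Now \eqref{red} and Lemma~\ref{L:lip} with $t_0=\eps^2$ yield
\[
|\psi_\eps(M)|\le C\big(M\eps^{2(1-a)}+L^d+ML^{-2}\big).
\]
Let $\eps\to0$ and take $L=M^{1/(d+2)}$. We find $|\psi(M)|\le CM^{d/(d+2)}$ for large $M$.

\step{3}{Conclusion}
Suppose that \eqref{taylor} holds. By \eqref{scale}, $\psi$ is then the pointwise limit of the polynomials $M\mapsto(\mathcal P(Mh_\eps)-\V(y_0))/\mu_\eps$. Their degrees are bounded, so $\psi$ is a polynomial. It is constant by Step 2, which contradicts Step 1.\qed

\subsection{Proof of Theorem \ref{T4}}

\step{1}{Reduction}
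The functions $\bar y,\bar p,\bar u$ are square integrable, and $\bar u$ is bounded. Applying \eqref{dom} and \eqref{heat} on intervals of length between $1$ and $2$, we get $|\bar y(t)|_\infty\to0$ and then $|\bar p(t)|_\infty\to0$ as $t\to\infty$. For a large finite $T$ the constraint is thus inactive beyond $T$, and $(\bar y,\bar p)(T+\cdot)$ is the pair of Proposition~\ref{P:small} for $\xi=\bar y(T)\in\BB$. In particular $\bar p(T)=\Pi(\bar y(T))$. Let
\[
\mathcal M_\varrho=\{(y_0,u)\in Y\times U_{ad}^T:\ |y_0-\bar y_0|_2<\varrho,\ \|u-\bar u\|_{L^2(0,T;\U)}\le\varrho\}.
\]
Fix $\eps>0$. By \eqref{dom} and $\|u-\bar u\|_\infty\le2\eta$, the states belonging to $\mathcal M_\varrho$ converge to $\bar y$ uniformly on $\Omega\times[\eps,T]$ as $\varrho\to0$. So for small $\varrho$ the functions $G$ and $\JJ$ of \eqref{red} are defined on $\mathcal M_\varrho$, and the adjoint states converge in the same sense. The bound on $\|p\|_\infty$ and the relations \eqref{univ}, \eqref{lip}, \eqref{DG}, \eqref{D2G} and \eqref{hess} remain valid, with constants depending on $T$ and $\bar y_0$.

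\step{2}{Coercivity}
Let $v$ be bounded on $(0,T)$ with $\|v\|=1$, and let $\bar z$ solve \eqref{lin} at $\bar y$ with $h=0$. Continue $(\bar z,v)$ beyond $T$ by the derivative of the optimal pair of Proposition~\ref{P:small} in direction $\bar z(T)$. If $w$ is the derivative of the adjoint state, then for $t>T$
\[
\frac d{dt}(w,\bar z)=\int_\Omega(1-\bar pf''(\bar y))\bar z^2\,dx+\alpha\|v(t)\|_\U^2 .
\]
So the terminal term in \eqref{D2G} is the integral of the right side over $(T,\infty)$. By \eqref{ssc}, $D_u^2\JJ(\bar y_0,\bar u)[v,v]\ge\gamma$.

Now let $(y_0,u)\in\mathcal M_\varrho$ with $y_0$ bounded, and let $z$ be the corresponding solution of \eqref{lin} with $h=0$. By \eqref{energy}, the interval $(0,\eps)$ contributes $O(\eps)$ to \eqref{D2G} at both points, and $|z(\eps)|_2+|\bar z(\eps)|_2\le C\sqrt\eps$. On $[\eps,T]$ the coefficients converge uniformly as $\varrho\to0$. Hence $|z-\bar z|_2\le C\sqrt\eps+o(1)$ there, with $C$ independent of $\eps$. Since $\bar y$ is bounded and $D\Pi$ is continuous into $\mathcal L(Y)$, the two Hessians differ by at most $C\sqrt\eps+o(1)$, uniformly in $v$. Choosing $\eps$ and then $\varrho$ small gives $D_u^2\JJ(y_0,u)[v,v]\ge\gamma/2$.

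\step{3}{Conclusion}
The mixed derivatives of $\JJ$ are bounded, by polarization in \eqref{hess}. By Young's inequality and \eqref{lip} there is $C$ such that $\JJ+C|y_0|_2^2-\frac\gamma8\|u\|^2$ is convex on $\mathcal M_\varrho$ and $\JJ-C|y_0|_2^2$ is concave in $y_0$. Take $\mathcal N=\{u\in U_{ad}:\|u-\bar u\|_{L^2(0,T;\U)}\le\varrho\}$. The proof of Proposition~\ref{P:convex} gives unique minimizers and a $C^{1,1}$ minimal value. At $\bar y_0$ the minimizer is $\bar u$, by its first order condition. By strong convexity and \eqref{lip}, the minimizers depend continuously on $y_0$ in $L^2(0,T;\U)$. For $y_0$ near $\bar y_0$ they are therefore interior to $\mathcal N$ relative to $U_{ad}$, and so they are local solutions.\qed

\section{Applications}

In the examples \eqref{A1} is assumed. It holds in any dimension if the actuators are the finitely many eigenfunctions of $A$ with nonnegative eigenvalue.

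\subsection{The Schl\"ogl model in any dimension.}

Let $f(s)=-\gamma s(s-\xi_1)(s-\xi_2)$ with $\gamma>0$ and $\xi_1,\xi_2\in\R$. Then $q_c=d$. Theorem~\ref{T2} gives $\kappa=2(d-1)/(d-2)$ on $Y$ for $d\ge3$, and $\kappa=2(d-1)/(d-4)$ on $V$ for $d\ge5$. For data that are small in $L^1$, the optimal classes are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
 & $d\le2$ & $d=3$ & $d=4$ & $d=5$ & $d=6$\\\hline
\rule{0pt}{2.6ex}$L^2(\Omega)$ & $C^\infty$ & $C^{3,1}$ & $C^{2,1}$ & $C^{2,2/3}$ & $C^{2,1/2}$\\
$V$ & $C^\infty$ & $C^\infty$ & $C^\infty$ & $C^{7,1}$ & $C^{4,1}$
\end{tabular}
\end{center}
The condition $|f''|^2\le Km$ holds for large $K$. So in every dimension the gradient is continuous with values in $V$, even as a function of $L^2$ data. With Dirichlet conditions, $\gamma(\xi_1^2-\xi_1\xi_2+\xi_2^2)<3\lambda_1$ and $\alpha$ large, case (III) applies and these statements hold on the whole space.

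\subsection{Dissipative polynomials of higher degree in $d=3$.}

For data that are small in $L^1$, the exact order on $Y$ is $2(3r-5)/(3r-7)$. On $V$ the value function is $C^\infty$ for $r\le5$, and its exact order is $2(3r-5)/(r-5)$ for $r\ge7$. Thus $f(s)=s-s^7$ gives the class $C^{15,1}$ on $V$ and $C^{2,2/7}$ on $Y$. The order on $Y$ tends to $2$ as $r\to\infty$. Hence $C^{1,1}$ in Theorem~\ref{T1} cannot be replaced by $C^{2,\theta}$ with any $\theta>0$ independent of $f$.

\subsection{Nonlinearities of exponential growth.}

For $c\in\R$, the function $f(s)=cs-\sinh s$ satisfies \eqref{A2} and \eqref{A3}. Theorems~\ref{T1} and~\ref{T3} apply to it in case (II), in every dimension. The function $f(s)=cs+1-e^s$ satisfies \eqref{A2}, as does every $f\in C^2(\R)$ with $f(0)=0$, $f'$ bounded above and $f''$ bounded. For $d\le3$ these nonlinearities are covered by case (I).

\begin{thebibliography}{99}

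\bibitem{ADH} A. Ahmad Ali, K. Deckelnick and M. Hinze, Global minima for semilinear optimal control problems, \emph{Comput. Optim. Appl.} 65 (2016), 261--288.

\bibitem{BKP1} T. Breiten, K. Kunisch and L. Pfeiffer, Infinite-horizon bilinear optimal control problems: sensitivity analysis and polynomial feedback laws, \emph{SIAM J. Control Optim.} 56 (2018), 3184--3214.

\bibitem{BKP2} T. Breiten, K. Kunisch and L. Pfeiffer, Feedback stabilization of the two-dimensional Navier-Stokes equations by value function approximation, \emph{Appl. Math. Optim.} 80 (2019), 599--641.

\bibitem{BC} H. Brezis and T. Cazenave, A nonlinear heat equation with singular initial data, \emph{J. Anal. Math.} 68 (1996), 277--304.

\bibitem{BF} H. Brezis and A. Friedman, Nonlinear parabolic equations involving measures as initial conditions, \emph{J. Math. Pures Appl.} 62 (1983), 73--97.

\bibitem{CK} E. Casas and K. Kunisch, Infinite horizon optimal control problems for a class of semilinear parabolic equations, arXiv:2112.06535.

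\bibitem{CKT} E. Casas, K. Kunisch and F. Tr\"oltzsch, On the value function for optimal control of semilinear parabolic equations, preprint.

\bibitem{Dav} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{DJV} A. Dom\'inguez Corella, N. Jork and S. Volkwein, Differentiability of the value function in control-constrained parabolic problems, arXiv:2412.20310.

\bibitem{KT} M. Keel and T. Tao, Endpoint Strichartz estimates, \emph{Amer. J. Math.} 120 (1998), 955--980.

\bibitem{KP1} K. Kunisch and B. Priyasad, Differentiability of the value function of semilinear parabolic infinite time horizon optimal control problems on $L^2(\Omega)$ under control constraints, arXiv:2108.12888.

\bibitem{KP2} K. Kunisch and B. Priyasad, Differentiability of the value function on $H^1(\Omega)$ of semilinear parabolic infinite time horizon optimal control problems under control constraints, arXiv:2311.15374.

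\bibitem{LL} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, \emph{Israel J. Math.} 55 (1986), 257--266.

\bibitem{Luk} D. L. Lukes, Optimal regulation of nonlinear dynamical systems, \emph{SIAM J. Control} 7 (1969), 75--100.

\bibitem{Wei} F. B. Weissler, Local existence and nonexistence for semilinear parabolic equations in $L^p$, \emph{Indiana Univ. Math. J.} 29 (1980), 79--102.

\end{thebibliography}

\end{document}
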